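# Admissible multiplicative corrections of the von Mises kernel circular density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which multiplicatively corrected von Mises kernel estimators are admissible under mean integrated squared error (MISE), among all estimators and at a fixed sample size $n$. For a nonrandom bandwidth parameter $\nu$ and a nonrandom start, we characterize them for any number of kernel factors and arbitrary nonnegative data-dependent weights. A weighted kernel sum can be admissible only if $n$ is odd, its weights are hafnians and $\nu=O(n^{-2})$. With two kernel factors and a constant term, a ratio of permanents is admissible for every $n$ and $\nu$. For positive $C^6$ densities we find its exact asymptotic MISE, of order $n^{-4/5}$. Multiplying it by an explicit fitted factor preserves admissibility and gives the minimax rate $n^{-12/13}$, against $n^{-8/9}$ for the usual corrections. Under a bound on the weights, we also show that an admissible quadratic correction with uniform start cannot have MISE $o(\nu^{-2})$ at a density with nonzero mean resultant.

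**Keywords:** Admissibility, Circular data, Multiplicative bias correction, Permanent, Score matching, von Mises kernel

**MSC:** 62G07, 62C15, 62H11

## 1 Introduction

The kernel estimator of Hall et al. (1987) estimates a circular density $f$ by $\hat f(\theta)=n^{-1}\sum_i k(\theta-\Theta_i)$, where $k$ is the von Mises kernel with concentration $\nu$. Ziane et al. (2025) study its multiplicative corrections, which replace a pilot $g$ by

$$g(\theta)\,\frac1n\sum_{i=1}^n\frac{k(\theta-\Theta_i)}{g(\Theta_i)}.\tag{1}$$

From a uniform start, one step gives $\hat f$ and two steps give the JLN estimator (Jones et al., 1995). From a parametric start they give the HG estimator (Hjort and Glad, 1995) and the JSH estimator (Jones et al., 1999). The second step improves the MISE from order $n^{-4/5}$ to $n^{-8/9}$. In the simulations of Ziane et al., however, none of the four estimators always wins.

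This raises the question of where the process of correction ends. Which corrected estimators can no longer be uniformly improved, and can such an estimator still reduce the bias? We obtain four answers.

1. For nonrandom bandwidth and start, the weights of an admissible correction must come from a single polynomial in the pairwise kernel values, indexed by graphs. Theorem 3.1 gives a necessary and sufficient condition. For $n\ge2$, no iterate of (1) from a fixed von Mises or uniform start satisfies it.
2. In the same setting, no choice of nonnegative weights makes a single kernel sum admissible, unless $n$ is odd and $\nu=O(n^{-2})$. This order is sharp (Theorem 4.1).
3. Two kernel factors and a constant term suffice. We construct an explicit semiparametric estimator that is admissible at every sample size. With suitable nonrandom tuning, its MISE is $O(n^{-12/13})$ for positive $C^6$ densities (Theorems 5.1 and 5.3).
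4. The fitted part of that estimator cannot be dropped. With a uniform start and a bound on the weights, admissibility costs one order of bias reduction at every density with nonzero mean resultant (Theorem 6.1).

Earlier work on admissibility concerns linear estimators. Cline (1988) compares kernel estimators only with one another, and Brown and Farrell (1985) treat linear estimators of Poisson means. West (1991) shows that common kernel estimates are not coherent predictive densities. Fast rates without admissibility are available from higher-order kernels; see Tsuruta (2026).

Our construction uses known objects. The ratio of permanents is the conditional intensity of the permanental process (Macchi, 1975; McCullagh and Møller, 2006). Its approximation by a squared kernel sum recalls the penalized likelihood estimator of Good and Gaskins (1971). McCullagh (2014) and Harchaoui et al. (2024) give asymptotics for permanents of dense matrices. Here the kernel concentrates and the spectral gap vanishes, so we need a different argument. To our knowledge, neither the characterization nor the risk results have been obtained before.

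Section 2 reviews the kernel and admissibility. Section 3 gives the characterization and Section 4 treats one kernel factor. Section 5 develops the permanent estimator, Section 6 proves the lower bound, and Section 7 concludes.

## 2 The von Mises kernel and admissibility (a brief review)

Let $\Theta=(\Theta_1,\dots,\Theta_n)$ be independent observations with density $f$ on $\mathbb T=[0,2\pi)$, and put $N=n+1$. We write $|x|$ for circular distance to $0$ and $\|\cdot\|$ for the $L^2$ norm. The kernel is

$$k(\theta)=\frac{e^{\nu\cos\theta}}{2\pi I_0(\nu)}=\frac1{2\pi}\sum_{j\in\mathbb Z}\rho_je^{ij\theta},\qquad \rho_j=\frac{I_j(\nu)}{I_0(\nu)}>0,\quad\nu>0,$$

and $K$ denotes convolution with $k$. For $j\geq0$, Amos (1974) gives

$$j+\tfrac12+\sqrt{\nu^2+(j+\tfrac12)^2}\le \frac{\nu\rho_j}{\rho_{j+1}}\le j+\tfrac12+\sqrt{\nu^2+(j+\tfrac32)^2}.$$

Hence

$$\frac{\rho_j}{\rho_{j+1}}\text{ increases with }j,\qquad \frac{\rho_j}{\rho_{j+1}}\ge1+\frac{j+1/2}{\nu},\qquad \rho_j\le\Big(1+\frac{j^2}{2\nu}\Big)^{-1}.\tag{2}$$

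The second moment of $k$ is asymptotic to $1/\nu$. The leading bias of $\hat f$ is therefore $f''/(2\nu)$, and its asymptotic MISE is

$$\frac{\|f''\|^2}{4\nu^2}+\frac{\sqrt\nu}{2\sqrt\pi\,n}.\tag{3}$$

The risk of an estimator $\delta$ is $R(f,\delta)=E_f\|\delta-f\|^2$. It is *admissible* if no estimator has risk at most as large at every square integrable density and smaller at one. Projection onto the closed convex set of densities reduces the loss, so we normalize all our estimators to integrate to one.

Call a bounded, almost everywhere positive function $p$ on $\mathbb T^N$ a *moment function* if

$$p(x_0,\dots,x_n)=E\prod_{i=0}^nF(x_i)\quad\text{a.e.}$$

for some jointly measurable random function $F\ge0$. The next lemma is a complete class result. Markov chains were used to study admissibility by Eaton (1992).

**Lemma 2.1.** *(i) If $p$ is a moment function, then $\delta(\theta)\propto p(\theta,\Theta)$ is proper Bayes and admissible.*

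*(ii) Every admissible density estimator satisfying $c\le\delta\le C$, for constants $0<c<C<\infty$, has this form almost everywhere.*

**Proof.** (i) Normalize $p$ to integrate to one. Put $f=F/\int F$ and weight the law of $F$ by $(\int F)^N$. Under this prior, $p$ is the joint density of $N$ observations, so $\delta$ is the posterior mean. The marginal $Ef(x)f(y)$ is bounded. Integrating it against Fejér kernels in $x-y$ gives $E\|f\|^2<\infty$. The Bayes risk is thus finite and the Bayes rule is unique almost everywhere, which proves admissibility.

(ii) By strict convexity of the loss, we may take $\delta$ symmetric in the observations. Let $T_i$ be the Markov kernel on $\mathbb T^N$ that redraws $x_i$ from the estimate computed on the other $n$ coordinates. Put $T=N^{-1}\sum_iT_i$.

The kernel $T^N$ dominates a positive multiple of Lebesgue measure. By Doeblin's theorem, $T$ has a unique invariant law $\Pi$, which is symmetric. For every bounded symmetric $\Psi$, the function $\chi_\Psi=\sum_{s\ge0}T^s(\Psi-\Pi\Psi)$ is bounded and symmetric. By exchangeability,

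$$f^{\otimes N}(\chi_\Psi-T_0\chi_\Psi)=f^{\otimes N}(\Psi)-\Pi\Psi.\tag{4}$$

If $h$ is bounded and $T_0h=0$, then

$$R\big(f,\delta+\varepsilon h(\cdot,\Theta)\big)\le R(f,\delta)-2\varepsilon f^{\otimes N}(h)+2\pi\varepsilon^2\|h\|_\infty^2.$$

Admissibility therefore excludes $\inf_ff^{\otimes N}(h)>0$. We use this twice.

First, suppose that a bounded $h_0$ has $T_0h_0=0$ and $\Pi h_0>0$. Let $\Psi$ be its symmetrization. By (4), $h=h_0-\chi_\Psi+T_0\chi_\Psi$ satisfies $f^{\otimes N}(h)=\Pi h_0$ for every $f$, which is excluded. Hence $\Pi T_0=\Pi$, and by symmetry $\Pi=\Pi T_0\cdots T_n$. Thus $\Pi$ has a density $p\in[c^N,C^N]$ whose conditional density is $\delta$.

Second, suppose that $\Pi$ is not a mixture of products $\mu^{\otimes N}$. These mixtures form a weakly compact convex set. There is then a continuous symmetric $\Psi$ with $\mu^{\otimes N}(\Psi)\ge\Pi\Psi+1$ for every probability measure $\mu$. By (4), this too is excluded. So $\Pi$ is such a mixture, and the Fejér argument in (i) shows that almost every mixing component has an $L^2$ density. □

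## 3 Multiplicative corrections with arbitrary weights

Fix $\nu$, a positive continuous function $g$ and a finite set $D$ of nonnegative integers. Let $\mathcal K_D$ be the class of density estimators

$$\delta(\theta)=g(\theta)\sum_{a_1+\dots+a_n\in D}w_a(\Theta)\prod_{i=1}^nk(\theta-\Theta_i)^{a_i},\tag{5}$$

where the $a_i$ are nonnegative integers and the weights $w_a\ge0$ are arbitrary measurable functions. After normalization, $m$ steps of (1) give a member of $\mathcal K_{\{m\}}$.

Put $\kappa_{ij}=k(x_i-x_j)$ for $0\le i<j\le n$. A monomial in the $\kappa_{ij}$ is a loopless multigraph on the vertices $0,\dots,n$.

**Theorem 3.1.** *An estimator $\delta\in\mathcal K_D$ is admissible if and only if*

$$\delta(x_0;x_1,\dots,x_n)\propto g(x_0)\,Q(\kappa)\quad\text{a.e.},$$

*where $Q$ is a polynomial with constant real coefficients such that:*

*(i) $Q$ is invariant under relabelling the vertices;*

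*(ii) in every monomial of $Q$, every vertex has degree in $D$;*

*(iii) $Q(\kappa(x))$ is a moment function.*

*In that case the weights are proportional to the coefficients of $Q$ as a polynomial in $\kappa_{01},\dots,\kappa_{0n}$.*

The main step is a problem of compatible conditional densities, in the sense of Arnold et al. (2001).

**Proof.** Sufficiency follows from Lemma 2.1(i), with $F$ replaced by $gF$.

For necessity we use a standard fact:

(E) Exponentials of trigonometric polynomials with pairwise nonconstant differences are linearly independent.

To see this, take a shortest linear relation with coefficients rational in the variables $e^{ix_j}$. Divide by its first term and differentiate. Minimality forces the ratio of two of the exponentials to be rational. This is impossible, since that ratio has an essential singularity.

In (5), $\max\delta/\min\delta$ is bounded independently of the data. Lemma 2.1(ii) therefore supplies a moment function $p$. Put $p_0=p/\prod_ig(x_i)$, which is again a moment function. By symmetry, as a function of any one coordinate $x_i$, it lies almost everywhere in the span of the monomials

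$$\prod_{j\ne i}k(x_i-x_j)^{a_j},\qquad \sum_ja_j\in D.$$

Let $M$ be their number. By (E), they are linearly independent analytic functions of $x_i$ for almost all values of the other coordinates. Their interpolation determinant at nodes $y_{i1},\dots,y_{iM}$ is thus nonzero for almost all nodes. Cramer's rule gives

$$p_0(x)=\sum_{s=1}^M\ell_s\;p_0(x\text{ with }x_i\text{ replaced by }y_{is}).$$

Here each $\ell_s$ is a combination of these monomials, with coefficients rational in the values $k(y_{ir}-x_j)$.

Apply this formula successively for $i=0,\dots,n$, with separate nodes at each step. By Fubini's theorem, for almost every array $y$ of nodes,

$$p_0(x)=Q_y(\kappa,\lambda)\quad\text{a.e.},\qquad \lambda=\big(k(x_j-y_{is})\big)_{j,i,s}.$$

The function $Q_y$ is a polynomial in $\kappa$ with coefficients rational in $\lambda$. The variables $\kappa_{0j}$ enter only at the first step, so vertex $0$ has degree in $D$.

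Repeat the construction with a second array $y'$. Choose the two arrays so that all the numbers $e^{iy_{is}}$ and $e^{iy'_{is}}$ are linearly independent over $\mathbb Q$. By (E), the functions $\kappa,\lambda,\lambda'$ are then algebraically independent. The identity $Q_y(\kappa,\lambda)=Q_{y'}(\kappa,\lambda')$ therefore holds formally, and neither side can depend on $\lambda$ or $\lambda'$.

Thus $p_0=Q(\kappa)$, which gives (iii). Symmetry of $p_0$ and algebraic independence give (i), and (ii) follows. The statement about the weights follows from linear independence of the monomials. □

**Corollary 1.** *Let $n\ge2$, $\nu>0$ and $m\ge1$. The normalized $m$th iterate of (1), from a fixed uniform or von Mises start, is inadmissible.*

**Proof.** Otherwise take $Q$ from Theorem 3.1 with $D=\{m\}$. For almost all $x_1,\dots,x_n$, it is divisible, as a polynomial in the $\kappa_{0j}$, by the first correction factor $\sum_j\kappa_{0j}/g(x_j)$. Choose nonzero numbers $s_j$ with sum zero. Substituting $\kappa_{0j}=s_jg(x_j)$ makes $Q$ vanish.

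Every vertex has degree $m$, so a monomial is determined by its edges among $1,\dots,n$. By (E), the substituted monomials are linearly independent. Hence $Q=0$, a contradiction. □

## 4 Estimators with one kernel factor

The class $\mathcal K_{\{1\}}$ contains every nonnegative reweighting of the classical estimator, and of the HG estimator with fixed start. The hafnian $\operatorname{haf}(\kappa)$ is the sum, over perfect matchings of the vertices, of the product of the $\kappa_{ij}$ along the matching.

**Theorem 4.1.** *(i) If $\delta\in\mathcal K_{\{1\}}$ is admissible, then $n$ is odd, $\delta\propto g\operatorname{haf}(\kappa)$, and*

$$\frac{I_1(\nu)}{I_0(\nu)}\le2\tan^2\frac{\pi}{n+3}.$$

*In particular, $\nu=O(n^{-2})$ as $n\to\infty$.*

*(ii) If $n$ is odd and $\nu\le1/\{8(n+1)^2\}$, this estimator is admissible.*

**Proof.** (i) A graph with all degrees equal to one is a perfect matching. By Theorem 3.1, $N$ is even and $Q$ is a positive multiple of the hafnian. We may take the multiple to be one. Wick's formula then gives

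$$E\prod_iF(x_i)=E\prod_i\xi(x_i),$$

where $F\ge0$ and $\xi$ is a centred real Gaussian process with covariance $k$.

Put $U=\int F$ and $V=\int F\cos\theta\,d\theta$, so that $|V|\le U$. Their joint moments of degree $N$ are those of

$$\big(\sqrt{2\pi}\,r\sin\vartheta,\ \sqrt{\pi\rho_1}\,r\cos\vartheta\big),$$

where $(r,\vartheta)$ are the polar coordinates of a standard normal pair. With $d=N/2-1$, consider the real function

$$y(\vartheta)=\sum_{j=0}^d\sin\frac{(j+1)\pi}{d+2}\;e^{i(d-2j)\vartheta}.$$

Then $r^dy(\vartheta)$ is a homogeneous polynomial of degree $d$ in that pair. Multiplying its square by $U^2-V^2\geq0$ gives

$$\int(2\sin^2\vartheta-\rho_1\cos^2\vartheta)\,y^2\,d\vartheta\ge0.$$

Since $\int y^2\cos2\vartheta=\cos\{\pi/(d+2)\}\int y^2$, this is the stated inequality.

(ii) Write

$$\sqrt{2\pi}\,\xi(\theta)=Z_0+\sum_{j\ge1}\sqrt{2\rho_j}\,(Z_j\cos j\theta+Z_j'\sin j\theta).$$

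Replace the normal coefficients by independent variables distributed according to the $N$-point Gauss–Hermite rule. This preserves all moments of degree $N$.

The nodes satisfy $\sqrt{2/N}\le|Z|\le2\sqrt N$. The upper bound follows from the Jacobi matrix. The lower bound holds because the reciprocal squares of the positive nodes sum to $N/2$.

The Bessel series gives $\rho_j\le(\nu/2)^j$. The sum over $j\ge1$ is therefore bounded in absolute value by $4\sqrt{N\nu}\le\sqrt{2/N}$. The new process has constant sign. As $N$ is even, its absolute value can serve as $F$ in Theorem 3.1. □

## 5 The permanent estimator

Let $A=(k(\Theta_i-\Theta_j))_{i,j\le n}$. Let $A_\theta$ be the same matrix with the point $\theta$ adjoined, and let $A^{(i,j)}$ be $A$ without row $i$ and column $j$. Expansion along the new row and column gives

$$\Gamma(\theta):=\frac{\operatorname{per}A_\theta}{\operatorname{per}A}=k(0)+\sum_{i,j}M_{ij}\,k(\theta-\Theta_i)k(\theta-\Theta_j),\qquad M_{ij}=\frac{\operatorname{per}A^{(i,j)}}{\operatorname{per}A}.\tag{6}$$

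These are the components of the JLN estimator with different weights, together with a constant.

We now add a parametric part. Put $t=1/(2\nu)+1/(4\nu^2)$. Let $\mathcal V_L$ be the space of real trigonometric polynomials of degree at most $L$ with mean zero. Give $v\in\mathcal V_L$ the Gaussian law with density proportional to

$$\exp\Big\{-t\|v\|^2-t\sum_{i=1}^n(v'+v^2)(\Theta_i)\Big\},\tag{7}$$

and let $H(\theta)$ be the mean of $\exp\{-t(v'+v^2)(\theta)\}$ under this law.

The sum in (7) is the score matching criterion of Hyvärinen (2005) for a start with logarithmic derivative $2v$. The case $L=1$ corresponds to the von Mises family, and $L=0$ gives $H=1$.

The factor $H$ is explicit. Let $b(\theta)$ be the vector of the functions $\cos j\theta/\sqrt\pi$ and $\sin j\theta/\sqrt\pi$, $1\le j\le L$. Put

$$\Sigma=\mathrm{Id}+\sum_ib(\Theta_i)b(\Theta_i)^\top,\qquad \hat v=-\tfrac12b^\top\Sigma^{-1}\sum_ib'(\Theta_i),\qquad \sigma_{rs}=b^{(r)\top}\Sigma^{-1}b^{(s)}.$$

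Gaussian integration gives

$$H=(1+\sigma_{00})^{-1/2}\exp\Big\{-t\hat v'+\frac{t\sigma_{11}}4-\frac{t(\hat v-\sigma_{01}/2)^2}{1+\sigma_{00}}\Big\}.\tag{8}$$

The proposed estimator is

$$\tilde f_{\nu,L}(\theta)=\frac{H(\theta)\Gamma(\theta)}{\int H\Gamma}.\tag{9}$$

All entries of $A$ are positive. The weights $M_{ij}$ can therefore be approximated to any prescribed relative accuracy in randomized polynomial time (Jerrum et al., 2004).

**Theorem 5.1.** *For all $n\ge1$, $\nu>0$ and $L\ge0$, the estimator (9) is proper Bayes and admissible.*

**Proof.** Let $\psi$ be a centred, circularly symmetric complex Gaussian process with $E\psi(x)\overline{\psi(y)}=k(x-y)$. Wick's formula states that

$$E\prod_i\psi(x_i)\overline{\psi(y_i)}=\operatorname{per}\big(k(x_i-y_j)\big).\tag{10}$$

Independently, draw $v\in\mathcal V_L$ with density proportional to $e^{-t\|v\|^2}$. The moment function of $F=|\psi|^2e^{-t(v'+v^2)}$ is continuous and positive, and its conditional density is (9). Apply Lemma 2.1(i). □

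### 5.1 Asymptotic properties

Put $J=\sqrt\nu$. For a fixed $B>2\pi$, we assume:

**A1.** The periodic density $f$ satisfies $f\ge1/B$ and $\|f\|_{C^6}\le B$.

**A2.** $n^{1/13}/B\le J\le Bn^{1/5}$.

Below, $n$ is large and the constants are uniform under A1 and A2. Let $P_n$ and $P$ be the empirical and true laws, and let $\omega$ be the kernel of the operator $2K(\mathrm{Id}+K)^{-1}$. Define

$$q=\frac{(\sqrt f)''}{\sqrt f},\qquad \phi=\sqrt f\,e^{tq/2},\qquad W(\theta)=\phi(\theta)\int\frac{\omega(\theta-x)}{\phi(x)}\,d(P_n-P)(x),$$

and put $\tau=J\sqrt{\log n/n}$ and $\varepsilon=J^2(\log n)^2/n$.

**Proposition 5.2.** *Assume A1 and A2, and fix $\gamma>0$. On an event $\mathcal E$ of probability at least $1-n^{-\gamma}$, we have $M_{ij}\asymp1/n$, $\|\Gamma/n-f\|_\infty=o(1)$, and*

$$\|\Gamma/n-fe^{tq}-W\|\le C(\nu^{-3}+\varepsilon+\tau/\nu).\tag{11}$$

**Proof.** *Step 1: the centre and the event.* The second, fourth and sixth moments of $k$ are $2t+O(t^3)$, $12t^2+O(t^3)$ and $O(t^3)$. With $s=\sqrt f$, Taylor's formula gives

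$$Ks=s+ts''+\tfrac12t^2s''''+O(t^3),$$
$$K(sq)=s''+ts''''+O(t^2),\qquad K(sq^2)=sq^2+O(t).$$

Insert these in the expansion of $K(se^{-tq/2})$. The fourth derivatives cancel, and

$$K(f/\phi)=\phi+O(\nu^{-3})\quad\text{uniformly}.\tag{12}$$

This is the cancellation of symmetric operator splitting, used for kernel normalization by Wormell and Reich (2021).

Put $\Xi=K\{(P_n-P)/\phi\}$ and $\eta=\sqrt{J\log n/n}$. Let $\mathcal E$ be the event that $\|\Xi\|_\infty\le C\eta$ and that the Kolmogorov distance between $P_n$ and $P$ is at most $C\tau/J$. For large $C$ it has the required probability, by Bernstein's inequality on a polynomial grid and the Dvoretzky–Kiefer–Wolfowitz inequality. On $\mathcal E$, every periodic $C^1$ function $y$ satisfies

$$|(P_n-P)y|\le C(\tau/J)\int|y'|.\tag{13}$$

Divide the circle into $\lceil J\rceil$ equal arcs. Each contains $\asymp n/J$ observations. We use this repeatedly with the bound

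$$k(x)+J^{-1}|k'(x)|\le CJe^{-cJ^2|x|^2}.\tag{14}$$

The rest of the proof takes place on $\mathcal E$.

*Step 2: stability of matrix scaling.* Omit at most two observations. Suppose that a positive vector $u$, indexed by those remaining, satisfies

$$\alpha_i:=u_i(Au)_i=1+O(\varepsilon).\tag{15}$$

Put $\Phi=n^{-1/2}\sum_iu_ik(\cdot-\Theta_i)$ and $e=\Phi-K(f/\phi)$. We claim that

$$\|e\|_\infty+J^{-1}\|e'\|_\infty\le C\tau,\qquad \Phi\asymp1,\qquad u_i\asymp n^{-1/2}.\tag{16}$$

Let $u_i^0=1/\{\sqrt n\,\phi(\Theta_i)\}$ and $r_i=u_i/u_i^0$. By (12) and A2, $\beta_i:=u^0_i(Au^0)_i=1+O(\eta)$, and $\varepsilon=o(\eta)$. Since $A$ is positive semidefinite,

$$0\le(u-u^0)^\top A(u-u^0)=\sum_i\frac{(r_i-1)(\alpha_i-\beta_i)}{r_i}-\sum_i\beta_iy_i,$$

where $y_i=(r_i-1)^2/r_i$. Both $|r_i-1|$ and $|r_i-1|/r_i$ are at most $\sqrt{y_i}+y_i$. Thus $Y=\sum_iy_i$ satisfies $Y\le C\eta(\sqrt{nY}+Y)$, so $Y\le CJ\log n$. By (14) and Cauchy–Schwarz,

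$$\frac1n\sum_i\big(k+J^{-1}|k'|\big)(\theta-\Theta_i)\,|r_i-1|\le C\sqrt{JY/n}+CJY/n\le C\tau.$$

Moreover, (13) gives $\|\Xi'\|_\infty\le CJ\tau$, and the omitted observations contribute $O(J/n)$ to the first expression in (16). This proves the first bound. The other two follow from (12) and $u_i=\alpha_i/\{\sqrt n\,\Phi(\Theta_i)\}$.

*Step 3: the permanental minors nearly factorize.* Write

$$M_{ij}=\sqrt{M_{ii}M_{jj}}\,(1-\varepsilon_{ij}).$$

We prove that

$$0\le\varepsilon_{ij}\le C\,\frac{J^2\log n}{n}\,\big(1+J|\Theta_i-\Theta_j|\big).\tag{17}$$

Fix $i\ne j$ and retain the other $n'=n-2$ observations, indexed by $l$. Let $P^*$ be the law of $\psi$ weighted by $\prod_l|\psi(\Theta_l)|^2$ and normalized. By (10),

$$1-\varepsilon_{ij}=\frac{E^*\psi(\Theta_j)\overline{\psi(\Theta_i)}}{\{E^*|\psi(\Theta_i)|^2\,E^*|\psi(\Theta_j)|^2\}^{1/2}}.\tag{18}$$

In particular $\varepsilon_{ij}\ge0$.

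By Sinkhorn (1964), there is a positive vector $u$ for which $S=(u_lA_{ll'}u_{l'})$ is doubly stochastic. Step 2 applies to $u$. The eigenvalues of $S$ lie in $[0,1]$, and $\operatorname{tr}S\le CJ$. Define

$$Z(x)=\frac{\psi(x)}{\sqrt n\,\Phi(x)},\qquad \pi_l(x)=\frac{u_lk(x-\Theta_l)}{\sqrt n\,\Phi(x)}.$$

The vector $\zeta=(Z(\Theta_l))_l$ has covariance $S$. The covariance of $Z(x)$ with $\zeta$ is the probability vector $\pi(x)$.

We first dominate $P^*$ by a Gaussian law. Related determinant bounds for permanents appear in Han and Niles-Weed (2024). Take $z=n'/(n'+1)$, and let $P^\circ$ be the law of $\psi$ weighted by $\exp(z\sum_l|\zeta_l|^2)$ and normalized.

We have $|\zeta_l|^2\le z^{-1}\exp(z|\zeta_l|^2-1)$. A positive semidefinite doubly stochastic matrix of order $n'$ has permanent at least $n'!/n'^{\,n'}\ge \exp(-n')$ (Marcus and Newman, 1962). Consequently,

$$\frac{dP^*}{dP^\circ}\le z^{-n'}\det(\mathrm{Id}-zS)^{-1}\le\exp\{1+\operatorname{tr}S\,\log(n'+1)\}\le \exp(CJ\log n).$$

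Under $P^\circ$, the variable $|Z(x)-Z(y)|^2$ is exponential with mean

$$\sigma^2=E|Z(x)-Z(y)|^2+z\,d^\top(\mathrm{Id}-zS)^{-1}d,\qquad d=\pi(x)-\pi(y).$$

Integrating the resulting tail bound gives $E^*|Z(x)-Z(y)|^2\le C\sigma^2J\log n$.

The first term of $\sigma^2$ is $O(J/n)$. To bound the second, put

$$\mathcal D(a)=a^\top(\mathrm{Id}-S)a=\tfrac12\sum_{l,l'}S_{ll'}(a_l-a_{l'})^2.$$

For observations in the same arc or in adjacent arcs, $S_{ll'}\ge cJ/n$. If $\bar a_r$ is the average of $a$ over arc $r$, it follows that

$$\sum_r\sum_{l\in r}(a_l-\bar a_r)^2+\frac nJ\sum_r(\bar a_r-\bar a_{r+1})^2\le C\mathcal D(a).$$

Since $\sum_l\pi_l(x)^2\le CJ/n$, replacing $a$ by its arc averages changes $d^\top a$ by at most $C\{J\mathcal D(a)/n\}^{1/2}$. Averages over arcs $h$ steps apart have squared difference at most $ChJ\mathcal D(a)/n$. By (14), the mean distance from $x$ under $\pi(x)$ is $O(1/J)$. Jensen's inequality now gives

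$$(d^\top a)^2\le C\frac Jn(1+J|x-y|)\,\mathcal D(a).$$

As $\mathrm{Id}-zS\succeq\mathrm{Id}-S$, the same factor bounds $d^\top(\mathrm{Id}-zS)^{-1}d$. Therefore

$$E^*|Z(x)-Z(y)|^2\le C\frac{J^2\log n}n(1+J|x-y|).\tag{19}$$

By A2, this is $o(1)$ uniformly in $x$ and $y$.

It remains to bound the denominator in (18). The arithmetic–geometric mean inequality and $\operatorname{per}S\ge\exp(-n')$ give

$$P^*\Big(\sum_l|\zeta_l|^2\le n'\exp(-2)\Big)\le\exp(-n').$$

Thus $E^*|Z(\Theta_l)|^2\ge c$ for some $l$. By (19), $E^*|Z(x)|^2\ge c/2$ for every $x$. Finally, (18) implies

$$2\varepsilon_{ij}\{E^*|Z(\Theta_i)|^2E^*|Z(\Theta_j)|^2\}^{1/2}\le E^*|Z(\Theta_i)-Z(\Theta_j)|^2,$$

which proves (17).

*Step 4: linearization.* Now use the full sample and take $u_i=\sqrt{M_{ii}}$. Expansion of the permanent along row $i$ gives $\sum_jA_{ij}M_{ij}=1$. In particular $u_i^2\le1/k(0)\le1$.

By (14), kernel values at distances exceeding $C\sqrt{\log n}/J$ are at most $n^{-10}$. For pairs within twice that distance, (17) gives $\varepsilon_{ij}=O(\varepsilon)$. It follows that $u$ satisfies (15). Hence (16) holds, $M_{ij}\asymp1/n$, and (6) gives

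$$\Gamma/n=\Phi^2+O(\varepsilon)\quad\text{uniformly}.\tag{20}$$

This proves the first two assertions of the proposition.

By (12) and (16),

$$\sqrt n\,u_i=\frac{\alpha_i}{\Phi(\Theta_i)}=\Big(\frac1\phi-\frac e{\phi^2}\Big)(\Theta_i)+O(\varepsilon+\nu^{-3}).$$

Substitution in the definition of $\Phi$ yields

$$e=\Xi-K(eP_n/\phi^2)+O(\varepsilon+\nu^{-3}).$$

By (13) and (16), replacing $P_n$ by $P$ here costs $O(\tau^2)=O(\varepsilon)$. Since $f/\phi^2=1+O(1/\nu)$,

$$(\mathrm{Id}+K)e=\Xi+O(\varepsilon+\nu^{-3}+\tau/\nu).$$

The inverse of $\mathrm{Id}+K$ has $L^2$ operator norm at most one, and $W=2\phi(\mathrm{Id}+K)^{-1}\Xi$. Together with (12) and (20), this proves (11). □

Let $\mathcal I=\int f'^2/f$, and define

$$\mathcal B(f)=\int\Big(f''-\frac{f'^2}{2f}+\frac{\mathcal I f}2\Big)^2,\qquad c_*=\frac2\pi\int_{\mathbb R}\frac{dx}{(1+e^{x^2/2})^2}\approx0.3587.$$

**Theorem 5.3.** *The following hold uniformly under A1.*

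*(i) If $L=0$ and $\nu\asymp n^{2/5}$, then*

$$R(f,\tilde f_{\nu,0})=\frac{\mathcal B(f)}{16\nu^2}+\frac{c_*\sqrt\nu}n+o(n^{-4/5}).\tag{21}$$

*(ii) If $L\asymp n^{1/13}$ and $\nu\asymp n^{2/13}$, then*

$$R(f,\tilde f_{\nu,L})=O(n^{-12/13}).$$

The rate in (ii) is the minimax rate for six derivatives (Tsybakov, 2009).

**Proof.** For every sample, $|(\log\Gamma)'|\le2\nu$. By (8) and $\Sigma\succeq\mathrm{Id}$, $|(\log H)'|$ is bounded by a fixed power of $n$. A density on $\mathbb T$ whose logarithm has Lipschitz constant $\Lambda$ is bounded by $C(1+\Lambda)$. The loss is therefore bounded by a power of $n$, as is $\|W\|$. Taking $\gamma$ large makes the complement of $\mathcal E$ negligible.

We have $EW=0$ and $E(\int W)^2=O(1/n)$. Since $f/\phi^2=1+O(t)$,

$$nE\|W\|^2=(1+O(t))\|\omega\|^2+O(1).$$

Also $\rho_{\lfloor x\sqrt\nu\rfloor}\to e^{-x^2/2}$. By (2) and dominated convergence,

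$$\|\omega\|^2=\frac1{2\pi}\sum_j\Big(\frac{2\rho_j}{1+\rho_j}\Big)^2\sim c_*\sqrt\nu.$$

(i) The right side of (11) is $o(n^{-2/5})$, and $\int fq=-\mathcal I/4$. On $\mathcal E$, normalization gives

$$\tilde f_{\nu,0}-f=(1+o(1))\Big\{tf\Big(q+\frac{\mathcal I}4\Big)+W-f\int W\Big\}+o_{L^2}(n^{-2/5}).$$

Since $fq=f''/2-f'^2/(4f)$, formula (21) follows.

(ii) On $\mathcal E$, apply (13) to $v^2$ for $v\in\mathcal V_L$. This gives $\Sigma\succeq cn\,\mathrm{Id}$, and hence $\sigma_{rs}=O(L^{1+r+s}/n)$.

The function $v_0=f'/(2f)$ is $C^5$, has mean zero and satisfies $v_0'+v_0^2=q$. A de la Vallée Poussin mean supplies $v_L\in\mathcal V_L$ with

$$\|v_L-v_0\|_\infty\le CL^{-5},\qquad \|v_L'-v_0'\|_\infty\le CL^{-4}.$$

Integration by parts gives $P(b'/2+v_0b)=0$. The definition of $\hat v$ then yields

$$\|\hat v-v_L\|\le C(n^{-1}+L^{-5}+\Delta),\qquad \Delta=\big|(P_n-P)(b'/2+v_Lb)\big|,$$

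where the last norm is Euclidean. We have $E\Delta^2\le CL^3/n$. On $\mathcal E$, (13) also gives $\Delta\le CL^{5/2}\sqrt{\log n/n}$. Therefore $\|\hat v\|_\infty\le C$, and Bernstein's inequality for trigonometric polynomials gives $\|\hat v'\|_\infty\le CL$.

Since $tL^2=O(1)$, formula (8) now gives

$$H=\exp\{-t(\hat v'+\hat v^2)\}\,(1+O(L/n))\asymp1.$$

Using $\|\hat v'-v_L'\|\le L\|\hat v-v_L\|$, we obtain

$$E\big[1_{\mathcal E}\|H-e^{-tq}\|^2\big]\le Ct^2\Big(\frac{L^5}n+L^{-8}\Big)+\frac{CL^2}{n^2}=O(n^{-12/13}).$$

By (11), the same order bounds $E[1_{\mathcal E}\|\Gamma/n-fe^{tq}\|^2]$. The factors $e^{tq}$ and $e^{-tq}$ cancel in $H\Gamma/n$. Its integral is bounded below on $\mathcal E$, so normalization preserves the order. □

**Corollary 2.** *Assume A1 and $\mathcal B(f)>0$. The leading terms of (21) are minimized at*

$$\nu^*=\Big\{\frac{n\mathcal B(f)}{4c_*}\Big\}^{2/5}.$$

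*At every nonuniform von Mises density, the resulting asymptotic MISE is less than $0.92$ times the minimum of (3).*

**Proof.** Differentiation gives $\nu^*$. The ratio of the two minima is

$$(c_*\sqrt{2\pi})^{4/5}\{\mathcal B(f)/\|f''\|^2\}^{1/5},$$

and $c_*\sqrt{2\pi}<0.9$. Integration by parts gives

$$\mathcal B(f)=\|f''\|^2-\frac1{12}\int\frac{f'^4}{f^2}-\frac{\mathcal I}4\big(6\|f'\|^2-\mathcal I\|f\|^2\big).$$

For a von Mises density with concentration $a$,

$$\mathcal I=\frac{aI_1(a)}{I_0(a)},\qquad \frac{\|f'\|^2}{\|f\|^2}=\frac{aI_1(2a)}{2I_0(2a)}.$$

As $I_1/I_0$ is increasing, $\mathcal B(f)\le\|f''\|^2$. □

## 6 A lower bound for the uniform start

The JLN estimator reduces the order of the bias without a fitted start. We show that admissibility prevents this under a condition on the weights.

Take $g=1$ and $\delta\in\mathcal K_{\{0,m\}}$, with $m=1$ or $m=2$. We can write

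$$\delta(\theta)=w_0+\sum_jb_j(\theta)k(\theta-\Theta_j).$$

Here $b_j=w_j$ if $m=1$, and $b_j(\theta)=\sum_iw_{ij}k(\theta-\Theta_i)$ with $w_{ij}=w_{ji}$ if $m=2$. Define

$$\Omega=\sup_\theta\frac{\sum_jb_j(\theta)}{\delta(\theta)}.$$

For $m=1$, $\Omega\le1/\min\delta$. For $m=2$, $\Omega\le(\max w_{ij}/\min w_{ij})/\min\hat f$. Thus $\Omega$ is bounded on $\mathcal E$ for both the normalized JLN estimator and $\tilde f_{\nu,0}$.

**Theorem 6.1.** *Let $g=1$ and $m\in\{1,2\}$, and let $\delta\in\mathcal K_{\{0,m\}}$ be admissible. For every $n$, $\nu$, density $f$ and $\Lambda>0$,*

$$\Big|\int e^{i\theta}f\,d\theta\Big|\le C(1+\Lambda\nu^{m-1})\big\{E_f\|\delta-f\|_1+nP_f(\Omega>\Lambda)\big\},\tag{22}$$

*where $C$ is an absolute constant.*

**Proof.** Take $Q$ from Theorem 3.1. The function

$$\frac{m\,b_j(x_0)}{\delta(x_0)}=\frac1Q\frac{\partial Q}{\partial\kappa_{0j}}$$

is invariant under interchanging $x_0$ and $x_j$. The event $G=\{\Omega\le\Lambda\}$ is symmetric in the sample. Let $\Theta_{-j}$ be the sample without $\Theta_j$. For every bounded antisymmetric function $\varphi$, exchangeability gives

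$$\sum_jE\int\frac{f(\theta)b_j(\theta)}{\delta(\theta)}\,\varphi(\theta,\Theta_j)\,1_G(\Theta)\,1_G(\theta,\Theta_{-j})\,d\theta=0.$$

Replace $f/\delta$ by one and remove the last indicator. This yields

$$\Big|E\,1_G\sum_j\int b_j(\theta)\varphi(\theta,\Theta_j)\,d\theta\Big|\le\Lambda\|\varphi\|_\infty\big\{E\|\delta-f\|_1+nP(G^c)\big\}.$$

It therefore suffices to find $\varphi$ with $\|\varphi\|_\infty\le C\nu^{m-1}$ and

$$\sum_j\int b_j(\theta)\varphi(\theta,\Theta_j)\,d\theta=\int e^{i\theta}\delta\,d\theta.\tag{23}$$

For $m=1$, take $\varphi(x,y)=\rho_1(e^{iy}-e^{ix})/(2\pi)$. For $m=2$, take

$$\varphi(x,y)=\frac1\pi\sum_{r+s=1}\frac{\rho_r\rho_s}{\rho_r-\rho_s}\,e^{i(rx+sy)}.$$

Convolution in $x$ multiplies each term by $\rho_r$. Since the weights are symmetric, this factor may be replaced by $(\rho_r-\rho_s)/2$. The left side of (23) becomes

$$\frac1{2\pi}\sum_{l,j}w_{lj}\sum_{r+s=1}\rho_r\rho_se^{i(r\Theta_l+s\Theta_j)},$$

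which equals its right side.

To bound $\varphi$, put $h=|x-y|$ and $a_j=\rho_j/(\rho_j/\rho_{j+1}-1)$. Then

$$|\varphi(x,y)|=\frac2\pi\Big|\sum_{j\ge0}a_j\sin\{(j+\tfrac12)h\}\Big|.$$

By (2), $a_j$ decreases and $a_j\le\nu/(j+\frac12)$. The terms with $j+\frac12\le1/h$ sum to $O(\nu)$. By Abel summation, the others sum to at most $\nu h/\sin(h/2)\le\pi\nu$. □

**Corollary 3.** *Fix $f$ with $\int e^{i\theta}f\,d\theta\ne0$. Consider estimators as in Theorem 6.1, with $\nu\ge1$ and $nP_f(\Omega>\Lambda)=o(\nu^{1-m})$ for some fixed $\Lambda$. Then, for large $n$,*

$$R(f,\delta)\ge c\,\nu^{2-2m}.$$

*Those with one factor are inconsistent in MISE, and those with two have MISE at least $c\nu^{-2}$.*

**Proof.** Combine (22) with $E\|\delta-f\|_1\le\{2\pi R(f,\delta)\}^{1/2}$. □

By Theorem 5.3(i), the estimator $\tilde f_{\nu,0}$ attains the latter order under A1 when $\nu\asymp n^{2/5}$.

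## 7 Conclusion

For a nonrandom bandwidth and start, admissibility reduces the arbitrary weights of a multiplicative correction to the coefficients of one graph polynomial. This excludes the usual iterates from a fixed von Mises start when $n\ge2$. It also excludes every single weighted kernel sum unless $\nu=O(n^{-2})$. Permanental weights give an admissible estimator with two kernel factors. A score matching factor then keeps it admissible and raises its rate to $n^{-12/13}$ for positive $C^6$ densities.

The characterization does not cover starts fitted by maximum likelihood or bandwidths chosen by cross validation. We also do not know whether the condition on the weights in Corollary 3 can be removed.
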